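# One Averaging Step: A Short Proof That $Q$-Learning Firms Lock In Supracompetitive Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms that stop experimenting can remain at a supracompetitive price forever. Chica, Guo and Lerman give two inequalities on the learned $Q$-tables that guarantee this outcome, and they identify the limits of the tables. We give a shorter proof of their theorem, at full strength and with no auxiliary lemma. After at most one initial period, every update is a weighted average of the current table and the claimed limit. One hypothesis says that the current table strictly favors the high price, and the other says that the limit weakly favors it. Absorption and convergence therefore follow from the same equation. The same computation yields their bound on the probability of lock-in from an all-zero table, and shows that both hypotheses are necessary for almost sure absorption.

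## 1 Introduction

Whether independent pricing algorithms can sustain high prices is a pressing question for competition authorities. The simulations of Calvano et al. (2020) indicate that $Q$-learning firms can. Chica, Guo and Lerman (2025), henceforth CGL, explain why such prices persist. Their main theorem concerns firms that experiment until a deadline and act greedily afterwards. If the learned values satisfy a ranking condition and a level condition at the deadline, then all firms charge the high price forever, and their $Q$-tables converge to an explicit limit.

CGL prove this theorem twice. Both proofs first establish absorption. They then expand the learned value into a sum of products of learning rates, and evaluate that sum by a separate proposition with its own induction. This suggests three questions:

1. Can a single argument give both absorption and the limit?
2. Does it also give the probability that lock-in emerges from an uninformative table?
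3. Are the two conditions necessary?

We answer all three affirmatively. The idea is to use the claimed limit $Q^{i*}$ from the start of the proof. Once play reaches the high price, the update of firm $i$'s entire table is

$$Q^i_{t+1}=(1-\gamma^i_t)\,Q^i_t+\gamma^i_t\,Q^{i*},\qquad 0<\gamma^i_t<1 .$$

Averaging a strict ranking with a weak one gives a strict ranking, so prices do not change. Averaging also shrinks the distance to $Q^{i*}$, so the tables converge.

### Related Literature

Theorems 1 and 2 below are Theorems 1 and 2 of CGL. The shortest earlier proof of the full absorption theorem that we know of is the four-step proof of Proposition 11 in their Appendix B. We share its observation that unvisited entries stay fixed, and our ranking argument is equivalent to the inequality in its second step. Section 3 describes what our proof removes.

The scalar recursion behind the averaging identity is also known. Bertrand et al. (2025, proof of Theorem 3.2, Phase 3) observe that, under mutual cooperation in the prisoner's dilemma, each update multiplies the gap between the played value and the discounted cooperative payoff by a constant. They deduce that cooperation persists. Their setting has a shared table, a constant learning rate and a strict level inequality. Liu, Xu and Zhao (2026, Section 4.2) use the same constant-rate recursion with separate tables. Our contribution is to write this recursion for whole tables and to read the level condition as a ranking by the limit. This covers all of CGL's statement at once, including variable rates and equality in the level condition.

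For algorithms without memory, Asker, Fershtman and Pakes (2022) trace high prices to the updating of only the action played. Conjeaud (2026, Section 3.2) notes that a greedy update moves the played value toward the discounted value of the current payoff. Xu and Zhao (2026, Proposition 1) characterize the absorbing tables of a finite-precision greedy process in Bertrand-style games. Their result is the closest precedent we know for our Proposition 1.

### Structure of the Rest of the Paper

Section 2 sets up the game and the algorithm. Sections 3 and 4 state the absorption and emergence theorems. Section 5 gives the converse and two further extensions, and Section 6 summarizes. All proofs are in Appendix A and use no outside results.

## 2 A Model for Repeated Pricing with Bounded Memory

We work in the repeated-game setting in which CGL state both theorems.

**Actions and states:** Firms $i\in[n]:=\{1,\dots,n\}$ choose prices from a set $\mathcal A$ with $m+1$ elements. The price profile at time $t$ is $\boldsymbol p_t=(p^1_t,\dots,p^n_t)$. The state at time $t\ge1$ is $\boldsymbol p_{t-1}$, and $\boldsymbol p_0$ is given.

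**Profits:** Firm $i$ has a profit function $\pi^i:\mathcal A^n\to[0,\infty)$ and a discount factor $\delta_i\in(0,1)$.

**The collusive-enabling price:** Fix $p^C\in\mathcal A$ and let $\boldsymbol p^C:=(p^C,\dots,p^C)$. CGL assume that every firm earns strictly more at $\boldsymbol p^C$ than at some symmetric Nash equilibrium of the stage game. We need only the consequence $\pi^i(\boldsymbol p^C)>0$, and only in Theorem 2.

**Tables:** A table is a function $Q:\mathcal A^n\times\mathcal A\to\mathbb R$. It *strictly favors* $p^C$ at state $\boldsymbol s$ if $Q(\boldsymbol s,p^C)>Q(\boldsymbol s,p)$ for all $p\ne p^C$. It *weakly favors* $p^C$ at $\boldsymbol s$ if the same holds with $\ge$.

**Algorithm 1** ($Q$-learning with bounded experimentation). Fix initial tables $Q^i_1$, a deadline $T\ge3$, temperatures $\beta_t>0$ and learning rates $\alpha_t$. Period $t\ge1$ has two steps.

(a) If $t<T$, the firms draw prices independently, and firm $i$ draws $a$ with probability proportional to $\exp\big(Q^i_t(\boldsymbol p_{t-1},a)/\beta_t\big)$. If $t\ge T$, firm $i$ draws uniformly among the maximizers of $Q^i_t(\boldsymbol p_{t-1},\cdot)$.

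(b) Firm $i$ applies the update of Watkins and Dayan (1992) to the visited entry and keeps all other entries:

$$Q^i_{t+1}(\boldsymbol p_{t-1},p^i_t)=(1-\alpha_t)\,Q^i_t(\boldsymbol p_{t-1},p^i_t)+\alpha_t\Big[\pi^i(\boldsymbol p_t)+\delta_i\max_{a\in\mathcal A}Q^i_t(\boldsymbol p_t,a)\Big].\tag{1}$$

**Assumption 1.** Every $\alpha_t$ lies in $(0,1)$, and $\sum_{t\ge T}\alpha_t=\infty$.

**Additional notation:** We write

$$v^i:=\frac{\pi^i(\boldsymbol p^C)}{1-\delta_i},\qquad \gamma^i_t:=(1-\delta_i)\alpha_t\in(0,1),\qquad u^i_t:=Q^i_t(\boldsymbol p^C,p^C).$$

Thus $v^i$ is the true value of remaining at $\boldsymbol p^C$ forever, and $u^i_t$ is the firm's estimate of it.

## 3 Stability of Collusion under $Q$-Learning

This section states the main theorem and explains its proof.

**Theorem 1** (Absorption; CGL). *Let the firms follow Algorithm 1 under Assumption 1, from any $\boldsymbol p_0$. Suppose that for every $i\in[n]$:*

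*(i) $Q^i_T$ strictly favors $p^C$ at the states $\boldsymbol p_{T-1}$ and $\boldsymbol p^C$;*

*(ii) $\pi^i(\boldsymbol p^C)\ge(1-\delta_i)\,Q^i_T(\boldsymbol p^C,p)$ for all $p\ne p^C$.*

*Then $\boldsymbol p_t=\boldsymbol p^C$ for all $t\ge T$, and each $Q^i_t$ converges to the table*

$$Q^{i*}(\boldsymbol s,p):=\begin{cases}
v^i & \text{if }(\boldsymbol s,p)=(\boldsymbol p^C,p^C),\\[2pt]
(1-\alpha_T)Q^i_T(\boldsymbol s,p)+\alpha_T\big[\pi^i(\boldsymbol p^C)+\delta_iu^i_T\big] & \text{if }\boldsymbol s=\boldsymbol p_{T-1}\ne\boldsymbol p^C\text{ and }p=p^C,\\[2pt]
Q^i_T(\boldsymbol s,p) & \text{otherwise.}
\end{cases}\tag{2}$$

Appendix A.1 contains the proof. It rests on a reading of condition (ii). At state $\boldsymbol p^C$, the table (2) assigns $v^i$ to $p^C$ and $Q^i_T(\boldsymbol p^C,p)$ to every other price $p$. So (ii) says exactly that $Q^{i*}$ weakly favors $p^C$ there. From time $T$ or $T+1$ on, firm $i$'s table moves along a line segment that ends at $Q^{i*}$. The ranking is strict at the start of the segment and weak at its end, so it is strict at every finite time.

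For comparison, both proofs in CGL obtain the limit by unrolling the update, which produces the sum

$$\sum_{k=T+1}^{t}\alpha_k\prod_{l=k+1}^{t}\big(1-\alpha_l(1-\delta_i)\big).$$

The proof in their Appendix A carries this expansion through a strong induction (their Lemma 2). The proof in their Appendix B introduces it after establishing absorption. Both then need a second induction (their Proposition 10) to evaluate it.

In our proof this sum never arises. There is one induction, and the equation that drives it also gives all three cases of (2).

## 4 Emergence of Collusion under $Q$-Learning

The hypotheses of Theorem 1 concern the tables at the deadline. The second theorem of CGL shows that experimentation can produce such tables from an all-zero start.

**Theorem 2** (Emergence; CGL). *Let the firms follow Algorithm 1 under Assumption 1, with $Q^i_1\equiv0$ and $\pi^i(\boldsymbol p^C)>0$ for all $i$. Set*

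$$y^i_t:=v^i\Big[1-\prod_{l=2}^{t-1}(1-\gamma^i_l)\Big],$$

*where empty products equal $1$, so that $y^i_1=y^i_2=0$. Then*

$$\mathbb P\big(\boldsymbol p_t=\boldsymbol p^C\text{ for all }t\ge T\big)\ \ge\ \prod_{t=1}^{T-1}\prod_{i=1}^n\frac1{1+m\,e^{-y^i_t/\beta_t}}\ >\ 0.\tag{3}$$

*When $\boldsymbol p_0\ne\boldsymbol p^C$, the product in (3) equals $\mathbb P(\boldsymbol p_1=\dots=\boldsymbol p_{T-1}=\boldsymbol p^C)$.*

The proof, in Appendix A.2, uses the same path as CGL's, on which only $p^C$ is ever drawn. The averaging step explains the formula for $y^i_t$: it is the result of starting at $0$ and averaging toward $v^i$ in periods $2,\dots,t-1$.

## 5 Extensions

**Necessity of the two conditions.** Weak rankings pass to limits, so our reading of condition (ii) also gives a converse, proved in Appendix A.3. Call play *absorbed* if $\boldsymbol p_t=\boldsymbol p^C$ for all $t\ge T$.

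**Proposition 1** (Converse to Theorem 1). *Let the firms follow Algorithm 1 under Assumption 1, and condition on $\boldsymbol p_{T-1}$ and the tables $Q^i_T$.*

*(a) If (i) fails for some firm, play is absorbed with probability at most $1/2$.*

*(b) If (ii) fails for some firm, play is never absorbed.*

*Hence play is absorbed with probability one if and only if (i) and (ii) hold for every firm.*

**Speed of convergence.** Under the hypotheses of Theorem 1, the proof gives the exact error

$$Q^i_t-Q^{i*}=\big(Q^i_{T+1}-Q^{i*}\big)\prod_{k=T+1}^{t-1}(1-\gamma^i_k),\qquad t\ge T+1 .$$

**Asymmetric prices and rates.** CGL note that Theorem 1 holds at any common price. Our proof never compares two firms, so it applies to any profile $(\hat p^1,\dots,\hat p^n)$, with $\hat p^i$ in place of $p^C$ in firm $i$'s table. It also allows firm-specific learning rates, each satisfying Assumption 1.

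## 6 Conclusion

We have reproved the lock-in theorems of CGL by writing the update as an average with its own limit. This gives three results:

1. Absorption and convergence of the tables follow from one equation, by one induction.
2. The emergence bound follows from the same computation, applied before the deadline.
3. The ranking and level conditions characterize almost sure absorption from the deadline on.

Like the original theorems, these results concern play that is constant from time $T$. They do not determine the probability that play settles at $\boldsymbol p^C$ at a later date.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Whenever $\boldsymbol p_{t-1}=\boldsymbol p_t=\boldsymbol p^C$ and $p^C$ maximizes $Q^i_t(\boldsymbol p^C,\cdot)$, the update (1) reads

$$u^i_{t+1}=(1-\alpha_t)u^i_t+\alpha_t\big[(1-\delta_i)v^i+\delta_iu^i_t\big]=(1-\gamma^i_t)\,u^i_t+\gamma^i_t\,v^i.\tag{A1}$$

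Call a time $t\ge T$ *locked* if $\boldsymbol p_{t-1}=\boldsymbol p^C$ and every $Q^i_t$ strictly favors $p^C$ at $\boldsymbol p^C$ and agrees with the table $Q^{i*}$ of (2) outside the entry $(\boldsymbol p^C,p^C)$.

If $\boldsymbol p_{T-1}=\boldsymbol p^C$, then $T$ is locked by (i). Otherwise, (i) shows that $\boldsymbol p_T=\boldsymbol p^C$ and that the maximum in (1) at time $T$ is $u^i_T$. That update writes the middle value of (2) and changes nothing else, so $T+1$ is locked.

At a locked time $t$, all firms charge $p^C$, and

$$Q^i_{t+1}=(1-\gamma^i_t)\,Q^i_t+\gamma^i_t\,Q^{i*}.\tag{A2}$$

Indeed, this is (A1) at the entry $(\boldsymbol p^C,p^C)$, and the three tables agree elsewhere. At state $\boldsymbol p^C$, the price $p^C$ is favored strictly by $Q^i_t$ and, by (ii), weakly by $Q^{i*}$. Since $0<\gamma^i_t<1$, it is favored strictly by $Q^i_{t+1}$, so $t+1$ is locked.

By induction, $\boldsymbol p_t=\boldsymbol p^C$ for all $t\ge T$. By (A2), each locked period multiplies $Q^i_t-Q^{i*}$ by $1-\gamma^i_t\le e^{-\gamma^i_t}$. Since $\sum_t\gamma^i_t=\infty$, we obtain $Q^i_t\to Q^{i*}$. ∎

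### A.2 Proof of Theorem 2

Let $E$ be the event $\boldsymbol p_1=\dots=\boldsymbol p_{T-1}=\boldsymbol p^C$, which determines the tables up to time $T$. In these tables, entries at prices $p\ne p^C$ have not been visited and equal $0$. All entries are nonnegative, by (1) and $\pi^i\ge0$. Hence $p^C$ is a maximizer, (A1) applies for $2\le t<T$, and

$$u^i_t=v^i+(u^i_2-v^i)\prod_{l=2}^{t-1}(1-\gamma^i_l)\ \ge\ y^i_t,\qquad 2\le t\le T.$$

If $\boldsymbol p_0\ne\boldsymbol p^C$, then $u^i_2=0$ and equality holds. At $t=1$ every entry is zero, so $Q^i_1(\boldsymbol p_0,p^C)=u^i_1=y^i_1=0$. Multiplying the conditional choice probabilities along the path gives

$$\mathbb P(E)=\prod_{t=1}^{T-1}\prod_{i=1}^n\frac1{1+m\,e^{-u^i_t/\beta_t}}.$$

This is at least the product in (3), with equality if $\boldsymbol p_0\ne\boldsymbol p^C$. That product has finitely many factors, all positive.

On $E$ we have $\boldsymbol p_{T-1}=\boldsymbol p^C$ and $Q^i_T(\boldsymbol p^C,p)=0$ for $p\ne p^C$. We also have $u^i_T\ge y^i_T>0$, because $T\ge3$ and $v^i>0$. So (i) and (ii) hold on $E$, and Theorem 1 gives (3). ∎

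### A.3 Proof of Proposition 1

(a) A greedy firm whose table does not strictly favor $p^C$ at the current state charges $p^C$ with probability at most $1/2$. If (i) fails at $\boldsymbol p_{T-1}$ for some firm, apply this at time $T$. Otherwise $\boldsymbol p_T=\boldsymbol p^C$, and (i) fails for some firm at $\boldsymbol p^C\ne\boldsymbol p_{T-1}$. The update at time $T$ does not change the entries at state $\boldsymbol p^C$, so the same bound applies at time $T+1$.

(b) Suppose that play is absorbed, and fix $i$ and $p\ne p^C$. The entry $(\boldsymbol p^C,p)$ is not visited from time $T$ on, and $p^C$ is a greedy choice at $\boldsymbol p^C$ for every $t>T$. For these $t$, therefore, $u^i_t\ge Q^i_T(\boldsymbol p^C,p)$ and (A1) holds. Each such period multiplies $u^i_t-v^i$ by $1-\gamma^i_t$, so $u^i_t\to v^i$. Hence $v^i\ge Q^i_T(\boldsymbol p^C,p)$, which is (ii).

The final claim follows from (a), (b) and Theorem 1. ∎
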